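# Half-integral covers beyond two nonzeros per row: a characterization of total dual integrality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $A$ arise by doubling some columns of a totally unimodular matrix with two nonzero entries per row. Del Pia and Zambelli proved that every system $b\le Ax\le d$, $l\le x\le u$ with integral data becomes totally dual integral when $\{0,\frac12\}$-Chvátal inequalities are added. We determine all integral matrices for which this conclusion holds for every choice of the doubled columns. They are the totally unimodular matrices that avoid one $3\times3$ pattern of nonzeros and one infinite family of patterns. Their rows can be arbitrarily long, and they include laminar matrices and network matrices of series-parallel graphs. For every other totally unimodular matrix, doubling two suitable columns gives cut-rank at least 2. We obtain similar characterizations for the matrices $(N\ \ 2\,\mathrm{Id})$ with $N$ totally unimodular, and for integral scalings of edge-node incidence matrices of bidirected graphs, bipartite or not. The main tool is a theorem on joining systems by a linear equation.

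**Keywords:** Total dual integrality, totally unimodular matrices, cut-rank, Edmonds–Johnson property, forbidden submatrices.

## 1 Introduction

For a matrix $M$ and a set $I$ of its columns, let $M_I$ be the result of doubling the columns in $I$. Suppose that $M$ is *totally unimodular*, so that every square submatrix has determinant $0$ or $\pm1$. Then a mixed-integer program with matrix $M$, half-integral right-hand side and integer variables indexed by $I$ can be rescaled to a pure integer program with matrix $M_I$ [4, 9].

We consider systems

$$b\le Ax\le d,\qquad l\le x\le u, \tag{1}$$

with $A,b,d,l,u$ integral. Write the inequalities of (1) as $a_ex\ge\beta_e$, $e\in E$. A set $S\subseteq E$ is *even* if all entries of $\sum_{e\in S}a_e$ are even. Such a set gives the $\{0,\frac12\}$-Chvátal inequality [3]

$$\tfrac12\sum_{e\in S}a_ex\ \ge\ \Big\lceil\tfrac12\sum_{e\in S}\beta_e\Big\rceil. \tag{2}$$

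We call $S$ *elementary* if it is a minimal nonempty even set and the vectors $a_e$, $e\in S$, are linearly independent.

A system is *totally dual integral* (TDI) if every integral objective with a finite optimum has an integral optimal dual solution. We say that $A$ is *$\{0,\frac12\}$-TDI* if, for all integral $b,d,l,u$, the system (1) together with (2) for the elementary sets is TDI. By the theorem of Edmonds and Giles [10], this system then describes the integer hull of (1). In particular, one round of Chvátal inequalities gives the integer hull for all integral $b,d,l,u$. In other words, $A$ has *cut-rank* at most 1, or the *Edmonds–Johnson property*.

Del Pia and Zambelli [9, Theorem 1] proved that $M_I$ is $\{0,\frac12\}$-TDI for every $I$ when $M$ is totally unimodular with two nonzeros per row. In their setting the elementary sets give the $I$-path inequalities. We replace their hypothesis on $M$ by one that is necessary and sufficient.

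Call a matrix *admissible* if none of its submatrices has, up to permutations of rows and columns, the nonzero pattern of

$$D=\begin{pmatrix}1&1&0\\1&1&1\\0&1&1\end{pmatrix}\qquad\text{or}\qquad (C_k\ \ e_1),\quad k\ge3.$$

Here $C_k$ is the edge-node incidence matrix of a cycle of length $k$, and $e_1$ is a unit column.

**Theorem 1.** *For an integral matrix $M$, the following are equivalent.*

*(a) $M_I$ is $\{0,\frac12\}$-TDI for every set $I$ of columns.*

*(b) $(M\ \ 2M)$ is $\{0,\frac12\}$-TDI.*

*(c) $M$ is totally unimodular, and $M_I$ has the Edmonds–Johnson property whenever $|I|=2$.*

*(d) $M$ is totally unimodular and admissible.*

Each forbidden pattern has a row with three nonzeros, so the matrices of [9] satisfy (d). Each has two rows with crossing supports, so (d) also holds when the rows of $M$ are the incidence vectors of a laminar family. The matrices $D$ and $C_k$ represent wheels, which have a $K_4$ minor. Hence (d) holds for network matrices of series-parallel graphs and for their transposes.

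Two columns are needed in (c): every totally unimodular matrix is $\{0,\frac12\}$-TDI after one column is doubled (Proposition 2).

**Example 1.** The inequalities $x_1+x_2+x_3\ge1$ and $x_i+2y_i\ge0$, $i=1,2,3$, come from an admissible totally unimodular matrix by doubling the columns of $y$. They form an elementary set, and (2) reads $\sum_i(x_i+y_i)\ge1$. This inequality has three doubled variables, whereas an $I$-path inequality has at most two.

Parity conditions on the rows lead to the transposed class.

**Theorem 2.** *For a totally unimodular matrix $N$, the following are equivalent.*

*(a) $(N\ \ 2\,\mathrm{Id})$ is $\{0,\frac12\}$-TDI.*

*(b) $(N\ \ 2\,\mathrm{Id})$ has the Edmonds–Johnson property.*

*(c) $N^\top$ is admissible.*

Our third result keeps two nonzeros per row and drops total unimodularity. A $\{0,\pm1\}$-matrix with one or two nonzeros per row defines a *bidirected graph*, whose nodes are the columns and whose edges are the rows with two nonzeros. An edge is *odd* if its two entries have the same sign, and a cycle is *odd* if it has an odd number of odd edges. An *odd-$K_4$* is a subdivision of $K_4$ in which all four triangles have become odd cycles. An integral matrix is *totally half-modular* if every nonsingular square submatrix has a half-integral inverse.

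**Theorem 3.** *Let $N$ be a $\{0,\pm1\}$-matrix with one or two nonzeros per row, and let $\Gamma$ be its bidirected graph. Let $A$ be an integral matrix obtained by multiplying the rows and columns of $N$ by positive numbers. The following are equivalent.*

*(a) $A$ is $\{0,\frac12\}$-TDI.*

*(b) $A$ is totally half-modular and has the Edmonds–Johnson property.*

*(c) $\Gamma$ has no odd-$K_4$ and, for some $I$, the matrix $A$ arises from $N_I$ by halving a set of rows that have their support in $I$ and include all edges of all odd cycles.*

The classical matrices with the Edmonds–Johnson property are the integral matrices whose columns have $\ell_1$-norm at most 2 [11]. If instead the rows have $\ell_1$-norm at most 2, the property holds exactly when there is no odd-$K_4$ [13]. Gerards and Schrijver conjectured that two excluded minors characterize it among totally half-modular matrices. Del Pia, Musitelli and Zambelli [8] confirmed this for the totally half-modular matrices obtained by doubling columns of a $\{0,\pm1\}$-matrix with at most two nonzeros per column.

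Del Pia [7] recently disproved the conjecture. Two of his three counterexamples have the form $M_I$ with $M$ totally unimodular. Theorem 1 shows that a simple characterization nevertheless exists when all sets $I$ are considered together, and that cut-rank at most 1 is then equivalent to the stronger TDI property. We do not characterize the individual pairs $(M,I)$, and we do not extend the algorithm of [9].

We will use the following results.

**Theorem A** (Del Pia and Zambelli [9]). *If $A=M_I$, where $M$ is totally unimodular with two nonzeros per row, then (1) can be made TDI by adding inequalities of the form (2).*

**Theorem B** (see Schrijver [17, Section 36.3]). *The same conclusion holds if every column of $A$ has $\ell_1$-norm at most 2.*

**Theorem C** (Gijswijt and Schrijver [14], extending Gerards [12]). *Let $G$ be an undirected graph containing no subdivision of $K_4$ whose four triangles have become cycles of odd length. For nonnegative integers $\beta_v,\beta_{vw}$, the following system is TDI:*

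$$0\le x_v\le\beta_v\ \ (v\in V(G)),\qquad x_v+x_w\le\beta_{vw}\ \ (vw\in E(G)),\qquad \sum_{v\in V(C)}x_v\le\Big\lfloor\tfrac12\sum_{e\in E(C)}\beta_e\Big\rfloor\ \ (C\text{ an odd cycle}).$$

Section 2 shows that systems of these three kinds can be joined by equations, in a tree-like way, without losing total dual integrality. Theorems 1 and 2 are proved in Section 3, and Theorem 3 in Section 4.

## 2 Joining systems by an equation

### 2.1 Configurations

It is convenient to work without coordinates. A *form* on a lattice $\Lambda\cong\mathbb Z^n$ is a linear map $\Lambda\to\mathbb Z$. A *configuration* is a pair $(\Lambda,R)$, where $R$ is a finite set of forms, considered up to sign. The configuration of a matrix consists of $\mathbb Z^n$, the rows, and the variables $x_1,\dots,x_n$.

A *system* over $(\Lambda,R)$ is a finite list of inequalities $s\ge0$, where each *slack* $s$ equals $\pm r-\beta$ with $r\in R$ and $\beta\in\mathbb Z$. Its *solutions* are the points of $\Lambda$ that satisfy it.

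Let $u$ be a sum of slacks, with repetitions allowed. If $u$ has constant parity $\varepsilon\in\{0,1\}$ on $\Lambda$, we call the function $(u-\varepsilon)/2$ a *cut*. Every slack is a cut, and so is the slack of an inequality (2). Cuts are nonnegative on solutions.

A configuration is *complete* if, for every system, every form $c$ on $\Lambda$ and every solution $x^*$ minimizing $c$, the function $c-c(x^*)$ is a sum of cuts.

**Observation 1.** *Each cut $(u-\varepsilon)/2$ in such a sum vanishes at $x^*$, so $u(x^*)\le1$. In particular, it uses no inequality whose slack at $x^*$ is at least 2.*

**Lemma 1.** *Completeness is preserved by deleting a form, by adding a form $r$ with $2r\in R$, by restricting to the kernel of a form in $R$, and by taking direct sums.*

*Proof.* The first and last statements are immediate. For the second, replace $\pm r\ge\beta$ by $\pm2r\ge2\beta$. For the third, extend the objective from $\ker r$, which is a direct summand, to $\Lambda$. Then add the inequalities $\pm r\ge0$, whose slacks vanish on $\ker r$. □

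**Lemma 2.** *Let $A$ be an integral matrix.*

*(i) If every system (1) can be made TDI by adding inequalities of the form (2), then the configuration of $A$ is complete.*

*(ii) If the configuration of $A$ is complete, then $A$ is totally half-modular and $\{0,\frac12\}$-TDI.*

*Proof.* (i) Take a system, a form $c$ and an optimal solution $x^*$. Keep the strongest lower and upper bound on each row and variable, and add any missing bound with slack 2 at $x^*$. This gives a system (1). Its TDI extension defines an integral polytope, over which $x^*$ is therefore optimal. An integral optimal dual solution writes $c-c(x^*)$ as a sum of cuts. By Observation 1, these do not use the added bounds.

(ii) Let $B$ be a nonsingular submatrix of $\binom{A}{\mathrm{Id}}$. By Lemma 1, its rows form a complete configuration. Applying this to $Bx\ge0$ shows that every integral vector in the cone of the rows of $B$ is a half-integral combination of them. These vectors generate the integer lattice, so $2B^{-1}$ is integral. Thus $\binom{A}{\mathrm{Id}}$ is totally half-modular.

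We next show that every cut is a sum of slacks, cuts from elementary sets, and a nonnegative constant. Remove pairs of equal slacks, and partition the remaining even set into minimal ones. It remains to treat a minimal even set $S$ whose vectors are dependent.

Take a minimal dependent subset of $S$, and a dependency with coprime integer coefficients. The odd coefficients index a nonempty even set, which must be $S$. By total half-modularity, the ratio of any two coefficients is half-integral. Since they are odd, they all equal $\pm1$. Writing $s(X)$ for the sum of the slacks in $X$, we obtain a partition $S=S^+\cup S^-$ such that $s(S^+)-s(S^-)$ is a constant $\kappa\ge0$. The cut of $S$ is then $s(S^-)+\lfloor\kappa/2\rfloor$, as required.

If (1) has an integral solution, completeness now gives, for every integral objective, an integral dual solution whose value is the integer optimum. Otherwise, take a minimal subsystem without integral solutions, and remove one of its inequalities $s\ge0$. The minimum of $-s$ over the solutions of the rest is some $\mu\ge1$, so $-s-\mu$ is a sum of cuts. Hence (1) with the elementary inequalities has no real solution, and is vacuously TDI. □

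We write $h\preceq g$ if $r(h)$ lies between $0$ and $r(g)$ for every $r\in R$.

**Lemma 3.** *Let $(\Lambda,R)$ be complete and let $t\in R$. Let $x,x'$ be solutions of a system with $t(x')-t(x)\in\{3,4\}$. Then there is $h\in\Lambda$ with $t(h)=2$ such that $x+h$ and $x'-h$ are solutions.*

*Proof.* First, if $t(g)\ge3$, then some $h\preceq g$ has $t(h)\in\{1,2\}$. Otherwise $0$ minimizes $-t$ over the system $h\preceq g$, $t(h)\le2$. Then $-t$ is a sum of cuts, and by Observation 1 they do not use $t\le2$. They are therefore nonnegative at $g$, a contradiction.

If $t(g)=3$, one of $h$ and $g-h$ has $t$-value 2. If $t(g)=4$, either $t(h)=2$ or the previous case applies to $g-h$. So for $g=x'-x$ there is $h\preceq g$ with $t(h)=2$. For every $r\in R$, both $r(x+h)$ and $r(x'-h)$ lie between $r(x)$ and $r(x')$. □

### 2.2 The joining theorem

To *attach a gadget* at $t\in R$ is to add a new integer variable $y$ and the two forms $y$ and $t-2y$. The sign of $t$ is irrelevant, since we may replace $y$ by $-y$.

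Given configurations $(\Lambda_i,R_i)$ and forms $t_i\in R_i$, $i=1,\dots,m$, their *join* has the lattice

$$\Lambda=\{(x^1,\dots,x^m)\in\Lambda_1\times\dots\times\Lambda_m:\ t_1(x^1)+\dots+t_m(x^m)=0\}$$

and the forms of all the $R_i$.

**Theorem 4.** *Let $m\ge2$. If each $(\Lambda_i,R_i)$ with one gadget attached at $t_i$ is complete, then the join is complete.*

Replacing one side of a separation by a small gadget, and then splicing the dual solutions, is a familiar method for multiflows [18] and stable sets [2]. Here the shared quantities $t_i$ range over all integers. We will need one integral multiplier for the equation and one integral price for the parities of the $t_i$.

*Proof.* A system over the join is a union of systems over the parts. Let $X_i\subseteq\Lambda_i$ be their solution sets. After a translation, we may assume that the origin is a solution minimizing the given form $c$. Extend $c$ to the product lattice and write $c=\sum_ic_i$, with $c_i$ a form on $\Lambda_i$. Define

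$$f_i(k)=\inf\{c_i(x):x\in X_i,\ t_i(x)=k\}.$$

Optimality of the origin gives $f_i(0)=0$. No value of $f_i$ is $-\infty$. Otherwise there would be an integral recession direction $h$ with $t_i(h)=0$ and $c_i(h)<0$, and $h$ would belong to $X_i$. So the values lie in $\mathbb Z\cup\{+\infty\}$, and

$$\sum_if_i(k_i)\ge0\qquad\text{whenever}\quad\sum_ik_i=0. \tag{3}$$

Each part is complete by Lemma 1, so Lemma 3 gives

$$f_i(2)+f_i(-2)\ge0,\qquad f_i(2)+f_i(-1)\ge f_i(1),\qquad f_i(-2)+f_i(1)\ge f_i(-1). \tag{4}$$

Let $p(k)\in\{0,1\}$ denote the parity of $k$.

**Claim.** *After renumbering the parts, there are integers $\lambda$ and $\omega\ge0$ of the same parity such that, for all integers $k$ with $|k|\le2$,*

$$2f_1(k)\ge\lambda k-\omega p(k),\qquad 2f_i(k)\ge\lambda k+\omega p(k)\quad(i\ge2). \tag{5}$$

*Proof of Claim.* For each sign, let $V^\pm$ consist of the values $f_i(\pm2)$ and the sums $f_i(\pm1)+f_j(\pm1)$ with $i\ne j$. We check that $v^++v^-\ge0$ for all $v^+\in V^+$ and $v^-\in V^-$.

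- The sum $f_i(2)+f_j(-2)$ is nonnegative by (3) if $i\ne j$, and by (4) if $i=j$.
- Consider $f_i(2)+f_j(-1)+f_k(-1)$ with $j\ne k$. If $i\notin\{j,k\}$, use (3). If, say, $i=j$, the sum is at least $f_i(1)+f_k(-1)\ge0$. The case with all signs reversed is symmetric.
- Consider $f_i(1)+f_j(1)+f_k(-1)+f_l(-1)$ with $i\ne j$ and $k\ne l$. After possibly exchanging $k$ and $l$, we have $i\ne k$ and $j\ne l$. Apply (3) twice.

Hence there is an integer $\lambda$ with $-\min V^-\le\lambda\le\min V^+$. This gives (5) for even $k$.

Put

$$\omega_i=\min\{2f_i(1)-\lambda,\ 2f_i(-1)+\lambda\}.$$

Each $\omega_i$ is $+\infty$ or has the parity of $\lambda$. By (3) and the choice of $\lambda$, we have $\omega_i+\omega_j\ge0$ for $i\ne j$. Renumber so that $\omega_1$ is smallest. Take $\omega=-\omega_1$ if $\omega_1<0$, and $\omega=p(\lambda)$ otherwise. Then $\omega_1\ge-\omega$ and $\omega_i\ge\omega$ for $i\ge2$. This gives (5) for odd $k$ and proves the claim.

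Attach to part $i$ a gadget at $t_i$, with variable $y_i$. Add to its system the inequalities $-2\le t_i\le2$ and $\sigma_i\ge0$, where

$$\sigma_1=2y_1-t_1,\qquad \sigma_i=t_i+1-2y_i\quad(i\ge2).$$

The origin is still a solution. Every solution satisfies $\sigma_1\ge p(t_1)$, respectively $\sigma_i\ge1-p(t_i)$. Since $\lambda\equiv\omega\pmod 2$, the equations

$$2F_1=2c_1-\lambda t_1+\omega\sigma_1,\qquad 2F_i=2c_i-\lambda t_i+\omega(\sigma_i-1)\quad(i\ge2)$$

define forms $F_i$. By (5), each $F_i$ is minimized at the origin. It is therefore a sum of cuts, and by Observation 1 these do not use $-2\le t_i\le2$.

Each of these cuts has the shape $(u+n\sigma_i-\varepsilon)/2$, where $u$ is a sum of slacks of the original system of part $i$. Comparing the coefficients of $y_i$ shows that, in each part, the multiplicities $n$ add up to $\omega$.

For $i=1$, index the cuts by $q$. We obtain

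$$2c_1-\lambda t_1=\sum_q(u_q-\varepsilon_q),\qquad u_q\equiv\varepsilon_q+n_qt_1\pmod 2,\qquad\sum_qn_q=\omega. \tag{6}$$

For $i\ge2$ we have $\sigma_i(0)=1$. By Observation 1, every cut has $n\le1$, and $n=1$ forces $\varepsilon=1$. Hence

$$2c_i-\lambda t_i=2G_i+\sum_{h=1}^{\omega}u_{ih},\qquad u_{ih}\equiv t_i\pmod 2, \tag{7}$$

where $G_i$ is a sum of cuts and each $u_{ih}$ is a sum of slacks of the original system.

Partition $\{1,\dots,\omega\}$ into sets $H_q$ with $|H_q|=n_q$, and let

$$U_q=u_q+\sum_{h\in H_q}\sum_{i\ge2}u_{ih}.$$

Then $U_q\equiv\varepsilon_q+n_q\sum_it_i\pmod 2$, so $U_q$ has constant parity $\varepsilon_q$ on $\Lambda$. Adding (6) and all the equations (7) gives, on $\Lambda$,

$$c=\sum_{i\ge2}G_i+\sum_q\frac{U_q-\varepsilon_q}{2}.$$

This is a sum of cuts. □

### 2.3 Ports

A set $T\subseteq R$ is a *set of ports* if attaching any finite number of gadgets at members of $T$ gives a complete configuration. Repetitions are allowed. Attaching the gadgets first and then applying Theorem 4 gives the following.

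**Corollary 1.** *If $T_i$ is a set of ports of $(\Lambda_i,R_i)$ and $t_i\in T_i$ for every $i$, then $\bigcup_iT_i$ is a set of ports of the join.*

**Lemma 4.** *(i) Let $M$ be totally unimodular with two nonzeros per row, possibly with no rows. Put $d_v=2$ for $v\in I$ and $d_v=1$ otherwise. The forms $d_vx_v$, added to the configuration of $M_I$, are a set of ports.*

*(ii) If every column of an integral matrix $N$ has $\ell_1$-norm at most 2, then its rows are a set of ports of its configuration.*

*(iii) Let $N$ be a $\{0,\pm1\}$-matrix with two nonzeros per row whose bidirected graph has no odd-$K_4$. The forms $2x_v$, added to the configuration of $N$, are a set of ports.*

*Proof.* (i) A gadget at $d_vx_v$ amounts to adding the row $x_v-y$ to $M$ and putting the new column in $I$. This preserves total unimodularity, so Theorem A and Lemma 2 apply. To obtain the forms $d_vx_v$ themselves, add one more such row at each $v$ and restrict its new variable to zero.

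In particular, the configuration $\mathcal U=(\mathbb Z,\{x\})$ has the port $x$.

(ii) By Theorem B and Lemma 2, the configuration of

$$\begin{pmatrix}N&-\mathrm{Id}&0\\0&\mathrm{Id}&-2\,\mathrm{Id}\end{pmatrix}$$

is complete. Restricting to the kernel of the upper rows gives the configuration of $N$ with one gadget at each row.

Now treat the rows $t$ one at a time. Remove the single gadget at $t$, and join the result along $t=x$ to a copy of $\mathcal U$ carrying the desired number of gadgets. By Theorem 4, each step preserves completeness.

(iii) Attach the gadgets, and take a system, a form $c$ and an optimal solution $x^*$. Divide by 2 and round every inequality on a form $2x_v$ or $2x_v-2y$. The solutions do not change, and the new slacks are cuts of the old system. The new system consists of bounds and of inequalities on the edges of the bidirected graph, to which pendant edges have been added.

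It suffices to write $c-c(x^*)$ as a sum of new slacks and of cuts that use one inequality on each edge of an odd cycle. Indeed, the inequalities on such edges have not been changed.

Replace each edge inequality $\epsilon_vx_v+\epsilon_wx_w\le\beta$ by a path, as follows. Starting at $v$, create a chain of one new variable if $\epsilon_v=-1$, and of two if $\epsilon_v=1$. Require consecutive variables to sum to zero, so that the last one equals $\epsilon_vx_v$. Do the same at $w$, and require the sum of the two last variables to be at most $\beta$. The path has odd length exactly when the edge is odd. Thus the resulting undirected graph satisfies the hypothesis of Theorem C.

Keep the strongest bounds, add any missing bounds so that they are not tight at the extension of $x^*$, and translate all lower bounds to zero. The right-hand sides are then nonnegative, because the system is feasible. By Theorem C, adding the odd cycle inequalities gives a TDI system. Here we use that turning inequalities into equations preserves total dual integrality [16, Theorem 22.2].

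The polytope is integral, so $x^*$ is optimal over it. An integral optimal dual solution does not use the added bounds. Eliminating the new variables gives the required expression. □

## 3 Totally unimodular case

### 3.1 The graph of an admissible matrix

Let $G(M)$ be the bipartite graph whose nodes are the rows and columns of $M$, with an edge for each nonzero entry. A *hole* is an induced cycle of length at least 6. A *domino* is an induced copy of $G(D)$, that is, a hexagon with exactly one chord. Thus $M$ is admissible exactly when there is no domino and no column has exactly one neighbor on a hole.

A *split* is a partition $(X,Y)$ of the nodes, with $|X|,|Y|\ge2$, such that the edges between $X$ and $Y$ form a complete bipartite graph between some columns in $X$ and some rows in $Y$.

We use a theorem of Bandelt and Mulder [1]: a connected bipartite graph with at least two nodes, no hole and no domino has a node of degree one or two nodes with the same neighbors.

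The next lemma is in the spirit of the decomposition of strongly unimodular matrices in [5]. It is also related to adjacency in binary matroids [15, 19], since each forbidden pattern makes two columns opposite edges of a $K_4$ minor.

**Lemma 5.** *Let $M$ be admissible. Suppose that $G=G(M)$ is connected, has at least four nodes, and has no split. Then every row has degree two and lies on a hole.*

*Proof.* Two nodes with the same neighbors would form one side of a split. So would a node of degree one together with its neighbor. Hence $G$ has a hole. Moreover, $G$ has no cut node $v$, since a component of $G-v$ would have at least two nodes and would form one side of a split.

A node outside a hole cannot be adjacent to three consecutive rows, or to three consecutive columns, of the hole. Such a node would create a domino.

**Claim 1.** *If a column $c$ outside a hole $Z$ has a neighbor on $Z$, then it has the same neighbors on $Z$ as some column of $Z$.*

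The column $c$ has at least two neighbors on $Z$, and it misses some row of $Z$. Let $P$ be the subpath of $Z$ through that row whose ends $e\ne f$ are its only nodes adjacent to $c$. Then $P+c$ is a hole. Let $v$ be the neighbor of $e$ on $Z$ outside $P$. By admissibility, $v$ has a second neighbor on $P$, which can only be $f$. Thus $Z=P+v$, proving the claim.

**Claim 2.** *Every row on a hole has degree two.*

Suppose that a row of a hole $Z$ has a neighbor outside $Z$. By Claim 1, there are consecutive nodes $e,v,f$ of $Z$, with $v$ a column, such that the set $W$ of all columns adjacent to both $e$ and $f$ has at least two elements. The only member of $W$ on $Z$ is $v$. Let $K$ be the component of $G-W$ containing $Z-v$.

Since $K$ is not one side of a split, there are $w,w'\in W$ such that some row of $K$ is adjacent to exactly one of them. Take a shortest path $Q$ in $K$ from a row $r$ adjacent to exactly one of $w,w'$ to a row $r'$ adjacent to both. Say $r$ is adjacent to $w$. The interior rows of $Q$ are adjacent to neither.

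If $Q$ has length at least 4, then $Q+w$ is a hole on which $w'$ has exactly one neighbor. So $Q=(r,z,r')$. Since $z\notin W$, we may assume that $z$ is not adjacent to $e$. Then the rows $r,r',e$ and the columns $z,w,w'$ induce a domino. This contradiction proves the claim.

Finally, suppose that some row lies on no hole. By connectivity, some column $v$ is adjacent both to a row $r$ on no hole and to a row $e$ on a hole. Choose such neighbors $r,e$ of $v$, and a path $Q$ between them in $G-v$, with $Q$ as short as possible. No interior node of $Q$ is adjacent to $v$. Since $Q+v$ is not a hole, $Q=(r,w,e)$ for some column $w$.

By Claim 2, a hole $Z$ through $e$ contains both $v$ and $w$. So $r$ has at least two neighbors on $Z$, and it misses some column of $Z$. The subpath through that column between consecutive neighbors of $r$ forms a hole with $r$, a contradiction. □

### 3.2 Proof of Theorems 1 and 2

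Call a row *free* if it lies on no hole. For the induction we need ports at the free rows as well as at the variables.

**Proposition 1.** *Let $M$ be totally unimodular and admissible.*

*(i) The variables and the free rows are a set of ports of the configuration of $M$.*

*(ii) The rows of $M^\top$, together with the variables indexed by the free rows of $M$, are a set of ports of the configuration of $M^\top$.*

*Proof.* We use induction on the number of nodes of $G(M)$. By Lemma 1, we may assume that $G(M)$ is connected. A single node gives $\mathcal U$ or its restriction to $x=0$, so we may assume that $M\ne0$. By total unimodularity, rows with the same support are equal up to sign.

*Case 1: all rows have the same support.*

Each of the two configurations consists of variables $x_1,\dots,x_n$, for some $n$, and one signed sum of them. It is a join of $n+1$ copies of $\mathcal U$, so Corollary 1 applies.

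*Case 2: there is a split $(X,Y)$ such that $Y$ contains a column.*

By total unimodularity, the block of entries between $X$ and $Y$ has rank one. So we can write

$$M=\begin{pmatrix}M_1&0\\ab^\top&M_2\end{pmatrix},\qquad M'=\begin{pmatrix}M_1\\b^\top\end{pmatrix},\qquad M''=(a\ \ M_2),$$

where $a,b$ are nonzero $\{0,\pm1\}$-vectors, $M_1$ is indexed by $X$, and $M_2$ by $Y$. Up to signs, $M'$ and $M''$ are proper submatrices of $M$, so the induction hypothesis applies to them. Rows that are free in $M$ remain free.

The row $b^\top$ is free in $M'$. Indeed, by connectivity some row $r$ in the support of $a$ is adjacent to a column $c\in Y$. A hole of $G(M')$ through $b^\top$ would give a hole of $G(M)$ on which the only neighbor of $c$ is $r$.

For (i), join the configurations of $M'$ and $M''$ by equating the row $b^\top$ with the variable of the column $a$. For (ii), join those of $M'^\top$ and $M''^\top$ by equating the variable of the column $b$ with the row $a^\top$. In each case both forms are ports, and the join is the required configuration with at most one extra form. Corollary 1 and Lemma 1 finish this case.

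*Case 3: neither of the above holds.*

Keep one row with each support, and call the resulting matrix $\bar M$. Its graph is connected and has at least four nodes.

Suppose that it has a split $(X,Y)$. If $Y$ has no column, then its rows have equal supports, which is impossible. Otherwise, placing each deleted row on the side of its copy puts us in Case 2.

So Lemma 5 applies to $\bar M$. Hence every row of $M$ has two nonzeros and no row is free. Now (i) follows from Lemma 4(i) with $I=\emptyset$, and (ii) from Lemma 4(ii). □

For the converse implications we use two known facts [6, Theorem 2.1 and Observation 2.11]; see also [7, Section 1]. First,

$$A_3=\begin{pmatrix}1&2&0\\1&2&2\\1&0&2\end{pmatrix}$$

does not have the Edmonds–Johnson property. Second, this property is preserved under minors. The minor operations we need are deleting, permuting and negating rows and columns, and *eliminating* a variable $x_j$ by a row in which it has coefficient $\pm1$. To eliminate, we set that row to zero, solve for $x_j$ and substitute, keeping the expression for $x_j$ as a new row. This is a pivot followed by the deletion of the pivot column.

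*Proof of Theorem 1.* (d)⇒(b). Attach one gadget to each variable. By Proposition 1(i), the result is complete. In the coordinates $x'=x-2y$ and $y$, its forms include all variables and the rows of $Mx'+2My$. Lemmas 1 and 2 give (b).

(b)⇒(a). The matrix $M_I$ is a column submatrix of $(M\ \ 2M)$, so Lemmas 1 and 2 apply.

(a)⇒(c). By Lemma 2, $2M$ is totally half-modular. Hence every nonsingular submatrix of $M$ has an integral inverse, and so has determinant $\pm1$. The rest of (c) follows from [10].

(c)⇒(d). Suppose that $M$ has a submatrix with the pattern $D$. By total unimodularity, it equals $D$ after sign changes. Doubling its first and last columns gives $A_3$ up to a permutation, contradicting (c).

Suppose that $M$ has a submatrix with the pattern $(C_k\ \ e_1)$. After sign changes, its rows are

$$x_1-x_2+w,\quad x_2-x_3,\quad\dots,\quad x_{k-1}-x_k,\quad x_k-x_1,$$

since the other signing of the cycle has determinant $\pm2$. Double the columns of $w$ and $x_3$. Eliminate $x_4,\dots,x_k$ along the cycle, so that each becomes $2x_3$, and eliminate $x_2$ by the first row. Up to sign, the resulting rows include

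$$x_1+2w,\qquad x_1+2w-2x_3,\qquad x_1-2x_3.$$

Negating $x_3$ gives $A_3$, again contradicting (c). □

*Proof of Theorem 2.* If $N^\top$ is admissible, apply Proposition 1(ii) with $M=N^\top$ and attach one gadget to each row of $N$. Lemmas 1 and 2 give (a). As before, (a) implies (b).

Suppose that $N^\top$ is not admissible. If it contains the pattern $D$, then up to signs $(N\ \ 2\,\mathrm{Id})$ has a submatrix with rows

$$x_1+x_2+2w,\qquad x_1+x_2+x_3,\qquad x_2+x_3+2z.$$

Eliminating $x_1$ and $x_3$ by the first and last rows gives $A_3$ up to signs. Otherwise, up to signs there is a submatrix with rows

$$x_1-x_2+2w,\quad x_2-x_3,\quad\dots,\quad x_k-x_1,\quad x_3-2z.$$

Eliminating $x_3$ by the last row leads to the matrix treated at the end of the previous proof. In both cases (b) fails. □

### 3.3 One doubled column

**Proposition 2.** *If $M$ is totally unimodular and $|I|=1$, then $M_I$ is $\{0,\frac12\}$-TDI.*

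*Proof.* We prove completeness. Take a system and a form $c$ minimized at the origin. By Observation 1, we may assume that all variables are bounded.

Let $y$ be the doubled variable, put $w=2y$, and write the bounds on $y$ as bounds on $w$. In the variables $(x,w)$ the system is totally unimodular and defines an integral polytope $P$. The function

$$g(k)=\min\{2c:(x,w)\in P,\ w=k\}$$

is convex and piecewise linear with integral breakpoints. It satisfies $g(0)=0$ and $g(\pm2)\ge0$.

If $g\ge0$, then $2c$ is a sum of slacks by total unimodularity, and $c$ is a cut. Otherwise we may assume by symmetry that $\delta=-g(1)>0$. This value is attained at an integral point $z\in P$, so $\delta$ is an integer with the same parity as the coefficient of $y$ in $c$.

By convexity, $g(k)\ge-\delta k$ and $g(k)\ge\delta(k-2)$ for all $k$. Thus the two functions below are nonnegative on $P$, vanish at $z$, and have integral coefficients in $(x,w)$. Total unimodularity gives

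$$c+\tfrac{\delta}{2}w=\sum_e\alpha_es_e,\qquad c+\delta-\tfrac{\delta}{2}w=\sum_e\alpha'_es_e,$$

with nonnegative integers $\alpha_e,\alpha'_e$, where only slacks vanishing at $z$ occur. Their difference is $\delta(w-1)$.

An integral dependency among the rows of a totally unimodular matrix is a sign-compatible sum of $\{0,\pm1\}$-dependencies. Apply this to the tight rows together with the unit row of $w$. It writes $\alpha-\alpha'$ as a sign-compatible sum of vectors $v^q$, where $\sum_ev^q_es_e=\varepsilon_q(w-1)$, $\varepsilon_q\in\{0,1\}$ and $\sum_q\varepsilon_q=\delta$. For even $w$, the sum $\sum_e|v^q_e|s_e$ has parity $\varepsilon_q$. Therefore

$$c=\sum_e\min\{\alpha_e,\alpha'_e\}\,s_e+\sum_q\tfrac12\Big(\sum_e|v^q_e|s_e-\varepsilon_q\Big)$$

is a sum of cuts. □

## 4 Nonbipartite case

*Proof of Theorem 3.* Each of the three conditions holds if and only if it holds for every component. So we may assume that $\Gamma$ is connected and that $N$ has at least one row. The implication (a)⇒(b) follows from Lemma 2 and [10].

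(b)⇒(c). Write $A_{ev}=\rho_eN_{ev}d_v$ with positive $\rho_e$ and $d_v$, normalized so that $\max_vd_v=2$. Let $I=\{v:d_v=2\}$, and fix $v\in I$.

For a row $e$, take a shortest path from $v$ to the support of $e$. The nodes of this path index the columns of a triangular submatrix of $N$, whose rows are the edges of the path and $e$. Its inverse has the entry $\pm1$ in position $(v,e)$. For the corresponding submatrix of $A$, this entry is $\pm1/(2\rho_e)$. Hence $1/\rho_e$ is an integer.

For $w$ in the support of $e$, the number $\rho_ed_w$ is a positive integer and $d_w\le2$. It follows that $\rho_e\in\{\frac12,1\}$ and $d_w\in\{1,2\}$, and that $\rho_e=\frac12$ forces $w\in I$. So $A$ arises from $N_I$ by halving some rows with support in $I$.

Now let $e$ lie on an odd cycle. This cycle, together with a shortest path from $v$ to it, gives a nonsingular square submatrix of $N$. Its inverse has the entry $\pm\frac12$ in position $(v,e)$. For $A$ this entry is $\pm1/(4\rho_e)$, so $\rho_e=\frac12$.

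Thus the edges of all odd cycles are halved, and on them $A$ agrees with $N$. An odd-$K_4$ would therefore appear unscaled as a submatrix of $A$. By [13], that submatrix does not have the Edmonds–Johnson property, contradicting (b).

(c)⇒(a). Put $d_v=2$ for $v\in I$ and $d_v=1$ otherwise. To each block of $\Gamma$, including bridges and a possible isolated node, assign a configuration. Its forms are the rows of $A$ corresponding to the edges of the block, and $x_v$ and $d_vx_v$ for the nodes of the block. We show that the forms $d_vx_v$ are a set of ports.

If the block has no odd cycle, its incidence matrix is totally unimodular. Lemma 4(i) applies, and Lemma 1 lets us add the halved rows.

If the block has an odd cycle, then by 2-connectivity each of its edges lies on an odd cycle. Hence all its nodes are in $I$ and all its edges are halved. Lemma 4(iii) applies.

Order the blocks so that each one after the first meets the union of its predecessors in exactly one node $v$. Join them in this order, equating the two copies of $d_vx_v$ at each step. By Corollary 1, the resulting configuration is complete. It contains all variables and all rows of $A$, since a row with one nonzero is $\pm x_v$ or $\pm d_vx_v$. Lemmas 1 and 2 give (a). □

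## References

[1] H.-J. Bandelt and H.M. Mulder, Distance-hereditary graphs, *Journal of Combinatorial Theory, Series B* **41** (1986), 182–208.

[2] F. Barahona and A.R. Mahjoub, Compositions of graphs and polyhedra II: stable sets, *SIAM Journal on Discrete Mathematics* **7** (1994), 359–371.

[3] A. Caprara and M. Fischetti, $\{0,\frac12\}$-Chvátal–Gomory cuts, *Mathematical Programming* **74** (1996), 221–235.

[4] M. Conforti, A.M.H. Gerards and G. Zambelli, Mixed-integer vertex covers on bipartite graphs, in *Proceedings of IPCO 2007*, LNCS 4513, Springer, 2007, 324–336.

[5] M. Conforti and M.R. Rao, Structural properties and recognition of restricted and strongly unimodular matrices, *Mathematical Programming* **38** (1987), 17–27.

[6] A. Del Pia, *On matrices with the Edmonds–Johnson property*, Ph.D. thesis, Università di Padova, 2009.

[7] A. Del Pia, The Gerards–Schrijver conjecture on the Edmonds–Johnson property is false, arXiv:2611.28580, 2026.

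[8] A. Del Pia, A. Musitelli and G. Zambelli, On matrices with the Edmonds–Johnson property arising from bidirected graphs, *Journal of Combinatorial Theory, Series B* **130** (2018), 49–91.

[9] A. Del Pia and G. Zambelli, Half-integral vertex covers on bipartite bidirected graphs: total dual integrality and cut-rank, *SIAM Journal on Discrete Mathematics* **23** (2009), 1281–1296.

[10] J. Edmonds and R. Giles, A min-max relation for submodular functions on graphs, *Annals of Discrete Mathematics* **1** (1977), 185–204.

[11] J. Edmonds and E.L. Johnson, Matching, Euler tours and the Chinese postman, *Mathematical Programming* **5** (1973), 88–124.

[12] A.M.H. Gerards, A min-max relation for stable sets in graphs with no odd-$K_4$, *Journal of Combinatorial Theory, Series B* **47** (1989), 330–348.

[13] A.M.H. Gerards and A. Schrijver, Matrices with the Edmonds–Johnson property, *Combinatorica* **6** (1986), 365–379.

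[14] D. Gijswijt and A. Schrijver, On the $b$-stable set polytope of graphs without bad $K_4$, *SIAM Journal on Discrete Mathematics* **16** (2003), 511–516.

[15] J. Keijsper, R. Pendavingh and A. Schrijver, Adjacency, inseparability, and base orderability in matroids, *European Journal of Combinatorics* **21** (2000), 487–502.

[16] A. Schrijver, *Theory of Linear and Integer Programming*, Wiley, 1986.

[17] A. Schrijver, *Combinatorial Optimization: Polyhedra and Efficiency*, Springer, 2003.

[18] P.D. Seymour, Matroids and multicommodity flows, *European Journal of Combinatorics* **2** (1981), 257–290.

[19] P.D. Seymour, Adjacency in binary matroids, *European Journal of Combinatorics* **7** (1986), 171–176.
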